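# On the Validity of the Strong Interference Capacity Formula for the Gaussian Interference Channel with a Cognitive Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InterFerence Channel with a Cognitive Relay (IFC-CR) has two source-destination pairs and a relay that knows both messages in advance. For Gaussian noise, Rini, Tuninetti, Devroye and Goldsmith stated that, under explicit "very strong interference" conditions, capacity is achieved by decoding both messages at both destinations. This paper shows that the statement is false and determines how much of it can be retained. For almost every channel that meets the conditions, the ratio of the sum capacity to the stated value tends to two as the gains are scaled up, and no larger ratio is possible. When the only active constraint is the sum-rate constraint at destination 1, the stated sum rate is correct if and only if a determinant of the gains is below a closed-form threshold. When source 1 is received strongly enough at both destinations, we find the exact sum capacity on both sides of this threshold. If, in addition, the interference is strong and the determinant is below the threshold, we find the whole capacity region and decide exactly when it equals the stated one.

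**Index Terms:** Capacity; Counterexample; Interference channel with a cognitive relay; Outer bound; Rate splitting; Strong interference.

## I. Introduction

In a cognitive network, some transmitters know messages other than their own. The IFC-CR is a two-user interference channel with a third transmitter that knows both messages. Exact capacity results for such networks are rare, and many of them come from strong interference, where each destination can afford to decode the unwanted message. Rini *et al.* [1] carried this idea over to the IFC-CR. For Gaussian noise they gave closed-form conditions on the gains and a closed-form region.

In this paper we ask how far those conditions can be taken. We find that they must be strengthened. Source 2 and the relay together form a two-antenna array. However strongly each of them is received at destination 1, they can generically send a beam that only destination 2 hears. The conditions of [1] test only full-power inputs and miss this beam. Whether the beam is worth the relay power it consumes depends on the signal-to-noise ratio, and we locate the break-even point.

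### A. Past Work

Inner bounds for the IFC-CR were developed in [3], [4], [5] and [1]. A general outer bound based on Sato's argument [10] appeared in [6] and is Thm. III.1 of [1]. The Gaussian strong interference statements are Thms. VI.1, VI.2 and VI.4 of [1], and Thms. 4 and 5 of [2]. All our references to [1] are to the July 2011 preprint. We have not examined the Gaussian section of the 2014 journal version.

Sridharan *et al.* [4] showed that the Gaussian IFC-CR generically has two degrees of freedom. Our high-SNR counterexample uses this zero-forcing idea; we have not seen its conflict with [1] pointed out. Dytso *et al.* [7] obtained constant-gap results for several symmetric regimes. They also remarked that the strong interference condition is hard to verify, because it ranges over all input distributions.

The closest work in method is that of Shang and Poor [8]. They combine Lagrange multipliers with a genie to get sufficient conditions for full decoding to be optimal in vector interference channels. Each of their transmitters knows one message, so their converses do not cover the IFC-CR. Our evaluation of Sato's bound adapts the noise-correlation argument of Khisti and Wornell [9] for the multi-antenna wiretap channel. Rate splitting is due to Han and Kobayashi [11].

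### B. Paper Main Contributions

1) Bounds:

- **An evaluated Sato-type outer bound and a rate-splitting inner bound**, valid for all positive direct and relay gains.

2) Validity of the formula of [1]:

- **A factor of two.** Under the very strong interference conditions, the formula is generically too small by a factor tending to two at high SNR. This is the worst possible factor.
- **A sharp threshold.** Under strong interference and a slackness hypothesis, we give a necessary and sufficient condition for each supporting line that weights user 2 at least as much as user 1 to bound the capacity region.

3) Capacity with a dominant source 1:

- **The sum capacity**, and every weighted sum capacity that favors user 2, with no strong interference assumption.
- **The whole capacity region**, under strong interference and below the sum-rate threshold. It can be strictly larger than the region of [1], and we characterize when the two agree.

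### C. Paper Organization

Section II gives the model and the formula under study. Sections III and IV contain the outer and inner bounds. Section V tests the formula, and Section VI gives the capacity results. Section VII works out examples, and Section VIII concludes. The longer proofs are in the appendices.

## II. Channel Model

### A. The Gaussian IFC-CR

The channel in standard form is

$$
Y_1=aX_1+hX_2+cX_c+Z_1,\qquad Y_2=kX_1+fX_2+dX_c+Z_2, \tag{1}
$$

with $a,c,d,f>0$, $h,k\in\mathbb C$ and $Z_j\sim\mathcal N_{\mathbb C}(0,1)$. Each input has average power at most one. Source $j$ knows $W_j$, the relay knows $(W_1,W_2)$, and destination $j$ decodes $W_j$. The messages are independent and uniform. The capacity region $\mathcal C$ is compact and convex. We write $C(x)=\log(1+x)$ with natural logarithms, and

$$
b=|h|,\quad N=\sqrt{a^2+b^2},\quad g_1=(h,c),\quad g_2=(f,d),\quad \Delta=hd-fc .
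$$

Let $\mathbb B$ be the closed unit ball of $\mathbb C^2$. For $\beta=(\beta_1,\beta_2)\in\mathbb B$, put $\delta=1-\|\beta\|^2$ and consider the input

$$
X_c=\beta_1X_1+\beta_2X_2+\sqrt\delta\,X_0,\qquad X_0,X_1,X_2\ \text{i.i.d. }\mathcal N_{\mathbb C}(0,1). \tag{2}
$$

The effective gains of the two sources are

$$
A_1=a+c\beta_1,\quad A_2=k+d\beta_1,\quad B_1=h+c\beta_2,\quad B_2=f+d\beta_2 .
$$

The relevant received powers are

$$
\begin{aligned}
P_1&=|A_1|^2+c^2\delta=a^2+c^2(1-|\beta_2|^2)+2ac\,\Re\beta_1,\\
P_2&=|B_2|^2+d^2\delta=f^2+d^2(1-|\beta_1|^2)+2fd\,\Re\beta_2,\\
T_1&=|A_1|^2+|B_1|^2+c^2\delta=N^2+c^2+2c\,\Re(a\beta_1+h^*\beta_2),\\
T_2&=|A_2|^2+P_2 .
\end{aligned} \tag{3}
$$

Thus $P_1$ and $P_2$ are concave in $\beta$, and $T_1$ is affine. The maximum of $T_1$ is $T_*=(N+c)^2$, attained only at $\beta^0=(a,h)/N$.

The covariance of $(X_2,\,X_c-\beta_1X_1)^T$ is

$$
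K(\beta)=\begin{pmatrix}1&\beta_2^*\\ \beta_2&1-|\beta_1|^2\end{pmatrix}
=\binom{1}{\beta_2}\binom{1}{\beta_2}^{\!\dagger}+\delta\binom01\binom01^{\!\dagger}.
$$

It satisfies $g_1Kg_1^\dagger=|B_1|^2+c^2\delta$ and $g_2Kg_2^\dagger=P_2$. We call a beam $v=(v_2,v_c)^T$ *admissible for $\beta$* if $vv^\dagger\preceq K(\beta)$, and we write $q_j=|g_jv|^2$.

### B. The Strong Interference Formula

Let $\mathcal P$ be the union over $\beta\in\mathbb B$ of the sets of non-negative pairs with

$$
R_1\le C(P_1),\qquad R_2\le C(P_2),\qquad R_1+R_2\le C(T_1). \tag{4}
$$

This set is compact, and it is convex because the three bounds are concave in $\beta$. The conditions of [1] are

$$
|B_2|\le|B_1|\ \text{ for all }|\beta_2|\le1, \tag{SI}
$$

$$
T_1\le T_2\ \text{ for all }\beta\in\mathbb B. \tag{VSI}
$$

In [1], (SI) is derived in the equivalent form $P_2\le|B_1|^2+c^2\delta$ on $\mathbb B$. The two forms agree because each $K(\beta)$ is an average of such matrices with $\delta=0$. We read the factor printed in [1] as $1-|\beta_1|^2+|\beta_2|^2$ as $\delta$, as its derivation requires.

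The statements of [1] are the following:

- (SI) implies $\mathcal C\subseteq\mathcal P$ (Thm. VI.1).
- (SI) and (VSI) imply $\mathcal C=\mathcal P$ (Thm. VI.2).
- (SI) and its mirror image imply that $\mathcal C$ is given by (4) with the extra bound $R_1+R_2\le C(T_2)$ (Thm. VI.4).

The achievability part is correct, and we use it. By [1, Cor. IV.5], every pair that satisfies (4) and $R_1+R_2\le C(T_2)$ for some $\beta$ is achievable. In particular, (VSI) implies $\mathcal P\subseteq\mathcal C$.

## III. Outer Bounds

Define

$$
\lambda(\beta)=\max_{v\text{ admissible for }\beta}\frac{1+q_2}{1+q_1}\ \ge 1 .
$$

**Theorem III.1. Evaluated Sato-type outer bound.** *The region $\mathcal C$ is contained in the union $\mathcal O$, over $\beta\in\mathbb B$, of the sets of non-negative pairs with*

$$
R_1\le C(P_1),\qquad R_2\le C(P_2),\qquad R_1+R_2\le C(T_1)+\log\lambda(\beta).
$$

*Proof:* See Appendix A. ∎

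For weights $\nu_1,\nu_2\ge0$, define

$$
G(\beta)=C(T_1)+\nu_1C(P_1)+\nu_2C(P_2).
$$

Let $\beta^\circ$ maximize $G$ on $\mathbb B$, and set $\kappa=\frac12\|\nabla G(\beta^\circ)\|$, where the gradient is taken in $\mathbb C^2\cong\mathbb R^4$. The number $\kappa$ is the first-order loss in $G$ per unit of relay power withdrawn from coherent transmission.

**Corollary III.2. Corrected strong interference bound.** *Assume (SI) and*

$$
|\Delta|^2\le\kappa\left(|B_1|^2-|B_2|^2\right)\quad\text{at }\beta^\circ. \tag{5}
$$

*Then every point of $\mathcal O$ satisfies $(1+\nu_1)R_1+(1+\nu_2)R_2\le G(\beta^\circ)$.*

*Proof:* See Appendix B. ∎

*Remark III.3.* The general bound [1, Cor. III.4] needs $I(Y_2;X_2,X_c|X_1)\le I(Y_1;X_2,X_c|X_1)$ for all input laws, because its proof applies this inequality conditionally on an auxiliary variable. The Gaussian evaluation in [1] checks only full-power inputs.

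- If $\Delta\ne0$, a weak input in the null space of $g_1$ violates the inequality.
- If $\Delta=0$, then (SI) gives $g_2=(d/c)g_1$ with $d\le c$. Hence $\lambda\equiv1$ and $\mathcal O=\mathcal P$, so the outer bound of [1] holds.
- The classical interference channel, the broadcast channel, and the channel without source 2 all have $\Delta=0$. These special cases therefore cannot reveal the problem.

The discrete memoryless capacity theorems of [1] are not contradicted.

## IV. Inner Bounds

**Theorem IV.1. One private beam.** *Let $v$ be admissible for $\beta$, and put*

$$
\begin{aligned}
r_1&=C(T_1)-C(P_2)+C(q_2)-C(q_1),\\
r_2&=C\!\left(|A_1|^2/(1+q_1)\right),\\
r_3&=C(T_2)-C(P_2).
\end{aligned}
$$

*Then the pair $R_1=\max\{0,\min(r_1,r_2,r_3)\}$, $R_2=C(P_2)$ is in $\mathcal C$.*

*Proof:* Split $W_2$ into $W_{2\rm c}$ and $W_{2\rm p}$, with rates just below $C(P_2)-C(q_2)$ and $C(q_2)$, respectively. Draw independent Gaussian codebooks $X_1(W_1)$, $U(W_{2\rm c})$ and $V(W_{2\rm p})$. Here $X_1$ and $V$ are scalars of unit variance, and $U\in\mathbb C^2$ has covariance $K(\beta)-vv^\dagger$. Send

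$$
(X_2,X_c)^T=U+vV+(0,\beta_1)^TX_1 .
$$

Each input has unit power, and $Y_j=A_jX_1+g_jU+g_jvV+Z_j$.

Destination 2 decodes $X_1$, $U$ and $V$ in this order, which succeeds if $R_1<r_3$. Destination 1 treats $V$ as noise and decodes $W_1$ jointly with $W_{2\rm c}$, without requiring the latter to be unique [12]. This succeeds if

$$
R_1<I(X_1;Y_1|U)=r_2,\qquad R_1+R_{2\rm c}<I(X_1,U;Y_1)=C(T_1)-C(q_1).
$$

The last condition holds when $R_1<r_1$. If $\min(r_1,r_2,r_3)\le0$, take $W_1$ constant. ∎

## V. Validity of the Strong Interference Formula

**Theorem V.1. The worst-case factor is two.** *Assume (SI) and (VSI). Then $\mathcal P\subseteq\mathcal C\subseteq2\mathcal P$. Suppose also that $\Delta\ne0$ and $kc\ne ad$, and multiply all six gains by $g>0$. Then (SI) and (VSI) continue to hold, and*

$$
\lim_{g\to\infty}\frac{\max_{\mathcal C}(R_1+R_2)}{\max_{\mathcal P}(R_1+R_2)}=2 .
$$

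*Proof:* Taking $\beta=(1,0)$ and $\beta=(0,1)$, and using (SI), shows that $\mathcal P$ contains $(C((a+c)^2),0)$ and $(0,C((f+d)^2))$. By Theorem III.1 these two values bound $R_1$ and $R_2$ on $\mathcal C$. Convexity of $\mathcal P$ gives $\mathcal C\subseteq2\mathcal P$.

Both conditions are homogeneous in the gains, and the sum rate of $\mathcal P$ is at most $2\log g+O(1)$. Now let

$$
X_c=-\frac kdX_1-\frac hcX_2,
$$

with both source powers equal to $\min\{1,(|k|^2/d^2+b^2/c^2)^{-1}\}$. Then

$$
Y_1=g\,\frac{ad-kc}{d}X_1+Z_1,\qquad Y_2=-g\,\frac{\Delta}{c}X_2+Z_2 .
$$

The sum rate of this scheme is $4\log g-O(1)$. ∎

The next theorem finds the exact point at which the formula fails.

**Theorem V.2. Sharp threshold.** *Assume (SI), and take weights $(\nu_1,\nu_2)=(0,\nu)$ with $\nu\ge0$. Suppose that at $\beta^\circ$*

$$
T_1<T_2,\qquad |B_1|^2+c^2\delta<(1+|A_1|^2)P_2 . \tag{6}
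$$

*Then the line $R_1+(1+\nu)R_2=G(\beta^\circ)$ supports $\mathcal P$ at an achievable point. The capacity region lies below this line if and only if (5) holds.*

*Proof:* See Appendix C. ∎

For $\nu=0$ we have $\beta^\circ=\beta^0$ and $\kappa=cN/(1+T_*)$. Hypothesis (6) then reads $T_1<T_2$ and $C(T_1)<C(P_1)+C(P_2)$. In other words, the sum-rate constraint at destination 1 is the only active one. Substituting in (5) gives the following.

**Corollary V.3. Sum-rate threshold.** *Assume (SI), and (6) at $\beta^0$. The sum capacity equals the value $C(T_*)$ given by the formula if and only if*

$$
N(1+T_*)\,|hd-fc|^2\ \le\ c\left(b^2T_*-|Nf+dh|^2\right). \tag{7}
$$

*Otherwise it is strictly larger.*

When the gains are scaled by $g$, the left side of (7) grows as $g^7$ if $\Delta\neq0$, while the right side scales as $g^5$. The correct condition therefore depends on the SNR, which (SI) and (VSI) do not.

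## VI. Capacity with a Dominant Source

Let $E=\sqrt{1+(f+d)^2}$. We call source 1 *dominant* if

$$
a\ge3E\left(\frac bf+\frac cd\right),\qquad |k|\ge d+(a+c)E. \tag{D}
$$

For any $h,c,f,d$, this holds once $a$ and then $|k|$ are large enough. It also implies $T_1<T_2$ on $\mathbb B$, and hence (VSI). Indeed, $(a+c)(f+d)>b+c$, so

$$
T_2\ge(a+c)^2E^2>(a+c)^2+(b+c)^2\ge T_1 .
$$

**Theorem VI.1. Weighted sum capacity.** *Assume (D). For every $\nu\ge0$, the maxima of $R_1+(1+\nu)R_2$ over $\mathcal C$ and over $\mathcal O$ are equal. In particular, the sum capacity is*

$$
\max_{|v_2|,|v_c|\le1}\left[
C\!\left(\frac{\left(\sqrt{a^2+b^2(1-|v_2|^2)}+c\sqrt{1-|v_c|^2}\right)^2}{1+|hv_2+cv_c|^2}\right)
+C\!\left(|fv_2+dv_c|^2\right)\right]. \tag{8}
$$

*Proof:* See Appendix D. ∎

At $v=0$, the bracket in (8) is $C(T_*)$.

**Theorem VI.2. Capacity region.** *Assume (D) and (SI).*

1. *If (7) holds, then $\mathcal C=\mathcal O$.*
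2. *We have $\mathcal C=\mathcal P$ if and only if (5) holds for the weights $(0,\nu)$ for every $\nu\ge0$.*

*Proof:* See Appendix E. ∎

**Corollary VI.3. A regime in which the formula holds.** *Assume (D), (SI), $\Re h\ge0$ and*

$$
(1+T_*)|\Delta|^2\le bc\min_{|\beta_2|\le1}\left(|B_1|^2-|B_2|^2\right).
$$

*Then $\mathcal C=\mathcal P$.*

*Proof:* For weights $(0,\nu)$, the $\beta_2$ component of the gradient gives

$$
\kappa\ge\left|\frac{ch}{1+T_1}+\frac{\nu fd}{1+P_2}\right|\ge\frac{bc}{1+T_*}.
$$

So (5) holds for all $\nu$, and Theorem VI.2 applies. ∎

These hypotheses hold on a set with non-empty interior. An example is a neighborhood of any channel with $(h,c,f,d)=(4,2,2,1)$ that satisfies (D) strictly.

## VII. Numerical Evaluations

We list the gains in the order $(a,h,c;\,k,f,d)$.

**A counterexample at 0 dB.** Consider $g\cdot(1,2,1;\,3,1,1)$. Then

$$
\begin{aligned}
|B_1|^2-|B_2|^2&=g^2(3+2\Re\beta_2)>0,\\
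|A_2|^2-|A_1|^2&=g^2(8+4\Re\beta_1)>0,\\
T_2-T_1&=g^2(5+4\Re\beta_1-2\Re\beta_2)>0 .
\end{aligned}
$$

The hypotheses of all three statements of [1] therefore hold for every $g$. Hypothesis (6) holds at $\beta^0$ for $g^2\ge0.64$, and (7) reduces to

$$
g^2\le\frac{3}{1+\sqrt5}\approx0.927 .
$$

Hence the claimed bound $R_1+R_2\le C((1+\sqrt5)^2g^2)$ is valid exactly when this inequality holds. All three statements fail at $g=1$.

At $g=20$ the failure can be checked by hand. Use $X_c=-3X_1-2X_2$ with source powers $1/18$ and $1/8$. The sum rate exceeds $\log4584$, whereas the claimed bound is below $\log4190$.

**Exact sum capacity above the formula.** The channel $(21,2,1;\,51,1,1)$ satisfies (D) and (SI), so its sum capacity is (8). The beam $v=(-1/2,1)^T$ already gives $\log556.25$, while $C(T_*)<\log490$.

**Exact capacity region larger than the formula.** The channel $(20,\,2.01,\,1;\,70,\,2,\,1.01)$ satisfies (D). It satisfies (SI), because

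$$
|B_1|^2-|B_2|^2=0.0401-0.02\,\Re\beta_2-0.0201|\beta_2|^2\ge0 .
$$

The left and right sides of (7) are about $8.13$ and $15.31$, so $\mathcal C=\mathcal O$.

Now take weights $(0,\nu)$. Both components of the stationarity condition $\nabla G=2\kappa\beta^\circ$ give information: $\beta^\circ=(y,x)$ is positive with $x^2+y^2=1$, and $\kappa y\le ac=20$. Also

$$
|B_1|^2-|B_2|^2=(1-x)(0.0401+0.0201x)\le0.0602\,y^2 .
$$

The right side of (5) is thus at most $1.21\,y$. As $\nu\to\infty$ we have $y\to0$, since $(0,1)$ is the only maximizer of $P_2$. Because $\Delta\ne0$, (5) eventually fails. Hence $\mathcal C=\mathcal O\ne\mathcal P$.

## VIII. Conclusion and Future Work

The Gaussian strong interference formula of [1] can underestimate capacity by a factor approaching two. Under the slackness hypothesis (6), the determinant condition (5) marks exactly where its supporting lines with $\nu_1=0$ remain valid. With a dominant source, one private beam meets the Sato-type bound in all these directions.

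Two questions are left open. The first is the threshold when (6) fails, which includes symmetric channels. The second is the part of the boundary that favors user 1 when (7) fails.

## Appendix A: Proof of Theorem III.1

Write $H$ for differential entropy, and fix a code of length $n$. We may assume that the inputs have zero mean at each time, since subtracting the means does not increase power.

The time-averaged covariance $\Sigma$ of $(X_1,X_2,X_c)$ has $\Sigma_{12}=0$. Raising its diagonal entries to one gives a matrix $S\succeq\Sigma$, which is the covariance of (2) for some $\beta\in\mathbb B$. Consequently, every fixed linear combination $L$ of inputs and noises satisfies

$$
H(L^n)\le n\log(\pi e\sigma^2),
$$

where $\sigma^2$ is the variance of $L$ under (2).

By Fano's inequality,

$$
n(R_1-\epsilon_n)\le I(W_1;Y_1^n|W_2)\le H(Y_1^n-B_1X_2^n)-H(Z_1^n)\le nC(P_1).
$$

The bound on $R_2$ is symmetric.

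The error probabilities depend only on the marginal laws of the noises. We may therefore take $Z_2=\phi Z_1+\sqrt{1-|\phi|^2}\,Z'$, with $Z'$ an independent standard Gaussian and any $|\phi|<1$. Then

$$
\begin{aligned}
n(R_1+R_2-2\epsilon_n)&\le I(W_1;Y_1^n)+I(W_2;Y_1^n,Y_2^n|W_1)\\
&=I(W_1,W_2;Y_1^n)+I(W_2;Y_2^n|Y_1^n,W_1).
\end{aligned}
$$

The first term is at most $nC(T_1)$. For any $\theta\in\mathbb C$, the second is at most

$$
H\!\left(Y_2^n-\theta Y_1^n-(A_2-\theta A_1)X_1^n\right)-H(Z_2^n|Z_1^n)
\le n\log\left(1+\frac{\|p_2-\theta p_1\|^2+|\theta-\phi|^2}{1-|\phi|^2}\right), \tag{9}
$$

where $p_j=g_jK(\beta)^{1/2}$.

We now choose $\theta$ and $\phi$. The admissible beams are exactly the vectors $K^{1/2}x$ with $\|x\|\le1$. Fix $\Lambda>\lambda(\beta)$. Applying the definition of $\lambda$ to unit vectors and rescaling gives

$$
|p_2x|^2\le(\Lambda-1)\|x\|^2+\Lambda|p_1x|^2\quad\text{for all }x\in\mathbb C^2 .
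$$

So $(\sqrt{\Lambda-1}\,x,\sqrt\Lambda\,p_1x)\mapsto p_2x$ is a linear functional of norm at most one on a subspace of $\mathbb C^3$. Extending it to $\mathbb C^3$ yields a row vector $\omega$ and a scalar $\eta$ with

$$
p_2=\sqrt{\Lambda-1}\,\omega+\sqrt\Lambda\,\eta\,p_1,\qquad \|\omega\|^2+|\eta|^2\le1 .
$$

Take $\theta=\sqrt\Lambda\,\eta$ and $\phi=\eta/\sqrt\Lambda$. Then $|\phi|<1$, and

$$
\|p_2-\theta p_1\|^2+|\theta-\phi|^2\le(\Lambda-1)(1-|\eta|^2)+\frac{(\Lambda-1)^2}{\Lambda}|\eta|^2=(\Lambda-1)(1-|\phi|^2).
$$

Thus (9) is at most $n\log\Lambda$, and we let $\Lambda\downarrow\lambda(\beta)$. Finally, $\lambda$ is continuous and $\mathbb B$ is compact, so letting $n\to\infty$ along a subsequence completes the proof. ∎

## Appendix B: Proof of Corollary III.2

We first record two facts, which Appendix C also uses. All of $B_1,B_2$ below are evaluated at $\beta^\circ$.

*The cost of leaving $\beta^\circ$.* Optimality on the ball gives

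$$
\nabla G(\beta^\circ)=2\kappa\beta^\circ,\qquad \kappa\left(1-\|\beta^\circ\|^2\right)=0 . \tag{10}
$$

Since $G$ is concave, every $\beta\in\mathbb B$ satisfies

$$
G(\beta)\le G(\beta^\circ)+2\kappa\left(\Re\langle\beta^\circ,\beta\rangle-1\right)
=G(\beta^\circ)-\kappa\left(\delta(\beta)+\|\beta-\beta^\circ\|^2\right). \tag{11}
$$

*The gain of a private beam.* Put $D=|B_1|^2-|B_2|^2$, which is non-negative by (SI). Define

$$
Q(s)=|B_2s+d|^2-|B_1s+c|^2=-D|s|^2+2\Re\big(s(B_2d-B_1c)\big)+d^2-c^2 .
$$

Direct expansion gives

$$
|B_2d-B_1c|^2+(d^2-c^2)D=|B_1d-B_2c|^2=|\Delta|^2 .
$$

Therefore, when $\Delta\ne0$,

$$
\sup_{s\in\mathbb C}Q(s)=|\Delta|^2/D, \tag{12}
$$

where the right side is $+\infty$ if $D=0$.

We now prove the corollary. If $\Delta=0$, then $\lambda\equiv1$ by Remark III.3, and the claim is immediate. Otherwise (5) and (12) give $Q\le\kappa$ everywhere.

Let $v$ be admissible for $\beta$, and put $t=v_c-\beta_2^\circ v_2$. Then $g_1v=B_1v_2+ct$ and $g_2v=B_2v_2+dt$, so $q_2-q_1\le\kappa|t|^2$. Admissibility gives

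$$
|t|^2\le(-\beta_2^\circ,1)\,K(\beta)\,(-\beta_2^\circ,1)^\dagger=\delta(\beta)+|\beta_2-\beta_2^\circ|^2 .
$$

Since $(1+q_2)/(1+q_1)\le1+\max\{0,q_2-q_1\}$, we obtain

$$
\log\lambda(\beta)\le\kappa\left(\delta(\beta)+|\beta_2-\beta_2^\circ|^2\right).
$$

Adding (11) gives $G(\beta)+\log\lambda(\beta)\le G(\beta^\circ)$ for every $\beta$, which proves the claim. ∎

## Appendix C: Proof of Theorem V.2

The set $\mathcal P$ lies below the line by (4). At $(\beta^\circ,v=0)$, hypothesis (6) says that $r_1<r_3$ and $r_1<r_2$. Also $r_1\ge0$ by (SI), and $r_2\le C(P_1)$. Hence the achievable point $(r_1,C(P_2))$ lies in $\mathcal P$ and on the line.

If (5) holds, Corollary III.2 shows that $\mathcal C$ lies below the line.

Suppose that (5) fails. Then $\Delta\ne0$, and by (12) there is an $s$ with $Q(s)>\kappa$. For small $\epsilon>0$ take

$$
\beta=\sqrt{1-\epsilon}\,\beta^\circ,\qquad
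v=\sqrt\epsilon\,s\binom1{\beta_2}+\sqrt{1-\epsilon|s|^2}\binom0{\sqrt\epsilon}.
$$

The two coefficients have squared moduli summing to one, and $\delta(\beta)\ge\epsilon$. By the Cauchy–Schwarz inequality, $v$ is admissible for $\beta$. Using (10),

$$
G(\beta)=G(\beta^\circ)-\kappa\epsilon+O(\epsilon^2),\qquad C(q_2)-C(q_1)=\epsilon\,Q(s)+O(\epsilon^2).
$$

By continuity, $r_1$ is still the smallest of $r_1,r_2,r_3$. Theorem IV.1 therefore achieves

$$
R_1+(1+\nu)R_2\ge G(\beta)+C(q_2)-C(q_1)=G(\beta^\circ)+\epsilon\,\big(Q(s)-\kappa\big)+O(\epsilon^2).
$$

For small $\epsilon$ this exceeds $G(\beta^\circ)$. ∎

## Appendix D: Proof of Theorem VI.1

For $v$ admissible for $\beta$, put

$$
M=K(\beta)-vv^\dagger,\qquad u_j=g_jMg_j^\dagger,\qquad \rho=\sqrt{1-|v_2|^2}.
$$

The diagonal of $M$ is $(\rho^2,m)$, where $m=1-|\beta_1|^2-|v_c|^2$. We have $T_1=|A_1|^2+u_1+q_1$ and $P_2=u_2+q_2$. The triangle inequality gives

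$$
\sqrt{u_1}\le b\rho+c\sqrt m,\qquad \sqrt{u_2}\ge d\sqrt m-f\rho . \tag{13}
$$

**Lemma D.1.** *Under (D), if $\sqrt{u_2}\ge f\rho/2$, then $u_1/a^2\le u_2/E^2$.*

*Proof:* We have $\rho\le2\sqrt{u_2}/f$, and then (13) gives $\sqrt m\le3\sqrt{u_2}/d$. Hence

$$
\sqrt{u_1}\le(2b/f+3c/d)\sqrt{u_2}\le(a/E)\sqrt{u_2}.\qquad∎
$$

*The best $\beta$ for a given beam.* Fix $v$ with $|v_2|,|v_c|\le1$. For any $\beta$ for which $v$ is admissible, (13) and the triangle inequality in $\mathbb R^2$ give

$$
T_1-q_1\le(a+c|\beta_1|)^2+(b\rho+c\sqrt m)^2\le\left(\sqrt{a^2+b^2\rho^2}+c\sqrt{1-|v_c|^2}\right)^2 . \tag{14}
$$

Equality is attained at the point $\beta(v)$ defined by

$$
t=\sqrt{\frac{1-|v_c|^2}{a^2+b^2\rho^2}},\qquad \beta_1=ta,\qquad K(\beta)=vv^\dagger+\rho^2\binom1{th}\binom1{th}^{\!\dagger}.
$$

This matrix is positive semidefinite with diagonal $(1,1-\beta_1^2)$, so it does define a point of $\mathbb B$. Since $t\le1/a$, and (D) gives $db/a\le f/2$, at this point

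$$
\sqrt{u_2}=\rho\,|f+dth|\ge f\rho/2 . \tag{15}
$$

*Matching the bounds.* Let $(\beta,v)$ maximize

$$
F=C(T_1)+\nu C(P_2)+C(q_2)-C(q_1)
$$

over the compact set of admissible pairs. The maximum of $F$ bounds $R_1+(1+\nu)R_2$ on $\mathcal O$.

We may assume $\beta_1\ge0$, because replacing $\beta_1$ by $|\beta_1|$ preserves $K$ and does not lower $T_1$. We may also assume $\sqrt{u_2}\ge f\rho/2$. Otherwise we replace $\beta$ by $\beta(v)$, which lowers neither $T_1$ nor $P_2$, by (14) and (15).

Now $|A_1|\ge a$ and $1+q_2\le1+P_2\le E^2$. Lemma D.1 gives

$$
\frac{u_1}{1+q_1+|A_1|^2}\le\frac{u_1}{a^2}\le\frac{u_2}{E^2}\le\frac{u_2}{1+q_2}.
$$

The inequality between the two outer terms is equivalent to $r_1\le r_2$. Moreover, by (D),

$$
r_3=C\!\left(\frac{|A_2|^2}{1+P_2}\right)\ge C\!\left(\frac{(|k|-d)^2}{E^2}\right)\ge C\big((a+c)^2\big)\ge r_2 .
$$

Theorem IV.1 therefore achieves $R_1+(1+\nu)R_2\ge r_1+(1+\nu)C(P_2)=F$. For $\nu=0$, substituting the equality case of (14) gives (8). ∎

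## Appendix E: Proof of Theorem VI.2

Recall that (D) implies (VSI), so $\mathcal P\subseteq\mathcal C$.

**Step 1: under (D), hypothesis (6) holds for all weights $(0,\nu)$.** We showed $T_1<T_2$ in Section VI. At a maximizer of $G$ we have $\beta_1^\circ\ge0$. Since $\beta^0$ is the unique maximizer of $T_1$, we also have $P_2(\beta^\circ)\ge P_2(\beta^0)\ge f^2/4$. Lemma D.1 with $v=0$ then gives

$$
|B_1|^2+c^2\delta\le a^2P_2/E^2<(1+|A_1|^2)P_2 .
$$

**Step 2: the maximizer for weights $(\nu,0)$, $\nu>0$.** Put $\tau=1/(1+T_1)$ and $\sigma=\nu/(1+P_1)$, both at $\beta^\circ$. By (3) and (10),

$$
\kappa\beta_1^\circ=ac(\tau+\sigma),\qquad (\kappa+c^2\sigma)\beta_2^\circ=ch\tau .
$$

Here $h\ne0$ by (SI). Hence $\kappa>0$ and $\beta^\circ=(y,\,xh/b)$, with $x,y>0$ and $x^2+y^2=1$. The same equations give $x/y\le b/a$, that is, $x\le x_*=b/N$. Eliminating $\sigma$ yields

$$
\kappa=\frac{ac\,\tau\,(b+cx)}{x(a+cy)} . \tag{16}
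$$

Next, $|B_2|\ge f-db/a\ge f/2$, so Lemma D.1 with $v=0$ gives $|B_1|^2\le a^2|B_2|^2$. Hence $C(T_1)-C(P_1)\le C(P_2)$. The point $(C(P_1),\,C(T_1)-C(P_1))$ therefore lies in $\mathcal P$, and it satisfies $(1+\nu)R_1+R_2=G(\beta^\circ)$.

**Step 3: (7) implies (5) for all weights $(\nu,0)$.** If $\Delta=0$, this follows from (SI). Assume $\Delta\ne0$, and define for real $x$

$$
D(x)=(b+cx)^2-|f+dxh/b|^2 .
$$

This is $|B_1|^2-|B_2|^2$ at $\beta_2=xh/b$. It is a real polynomial of degree at most two. It is non-negative on $[-1,1]$ by (SI), and $D(-b/c)=-|\Delta|^2/c^2<0$.

It follows that $b>c$, and that the roots $x_i$ of $D$ are real, simple and outside $(-1,1)$. So for $0<x<1$,

$$
\frac{xD'(x)}{D(x)}=\sum_i\frac{x}{x-x_i}\le\frac{2x}{1+x}.
$$

Let

$$
J(x)=\frac{(b+cx)D(x)}{x(a+cy)},\qquad y=\sqrt{1-x^2}.
$$

Condition (D) gives $a\ge3b$. On $(0,x_*]$, each of $x$, $x/y$ and $c/a$ is therefore at most $1/3$. Hence

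$$
\frac{xJ'(x)}{J(x)}=-\frac{b}{b+cx}+\frac{xD'(x)}{D(x)}+\frac{cx^2}{y(a+cy)}
\le\frac{2x-1}{1+x}+\frac1{27}\le-\frac14+\frac1{27}<0 .
$$

Thus $J(x)\ge J(x_*)$. Using (16) and $\tau\ge1/(1+T_*)$,

$$
\kappa D(x)=ac\,\tau J(x)\ge\frac{ac\,J(x_*)}{1+T_*}=\frac{cN}{1+T_*}\,D(x_*)\ge|\Delta|^2,
$$

where the last inequality is (7).

**Step 4: conclusion.** Each of $\mathcal C$ and $\mathcal P$ is compact, convex and closed under lowering rates. Each is therefore determined by its maxima in the directions $(1,1+\nu)$ and $(1+\nu,1)$, for $\nu\ge0$.

Assume (7). By Steps 2 and 3 and Corollary III.2, the sets $\mathcal P$, $\mathcal C$ and $\mathcal O$ have the same maximum in each direction $(1+\nu,1)$ with $\nu>0$. By Theorem VI.1, $\mathcal C$ and $\mathcal O$ have the same maximum in each direction $(1,1+\nu)$. Hence $\mathcal O\subseteq\mathcal C$, and Theorem III.1 completes the proof of part 1.

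For part 2, suppose that (5) holds for all weights $(0,\nu)$. The case $\nu=0$ is (7), so $\mathcal P$ and $\mathcal C$ have the same maximum in each direction $(1+\nu,1)$, as above. By Step 1 and Theorem V.2, they also have the same maximum in each direction $(1,1+\nu)$. Hence $\mathcal C=\mathcal P$. Conversely, if (5) fails for some weights $(0,\nu)$, then Step 1 and Theorem V.2 give an achievable pair outside $\mathcal P$. ∎
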